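# The sample complexity of relative-error unateness testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative-error tester for $f:\{0,1\}^n\to\{0,1\}$ has two resources: membership queries, and uniform random samples from $f^{-1}(1)$. Chen, Palit, Peshawaria, Pires, Servedio and Zhang showed that unateness can be tested with $\tilde O(\log(N)/\varepsilon)$ of each, where $N=|f^{-1}(1)|$. We ask how many of these oracle calls have to be samples.

We give a one-sided adaptive tester that is not told $N$ and uses $O(\sqrt{\log N}/\varepsilon)$ samples and $\tilde O(\log(N)/\varepsilon)$ queries in expectation. The sample bound is optimal up to a constant factor, even for two-sided testers that know $N$ and make $N^{0.99}$ queries.

We also prove sample–query trade-offs for non-adaptive testers that know $N$. For small constant $\varepsilon$ and $\tilde O(\log N)$ queries, the optimal number of samples is $\tilde\Theta((\log N)^{2/3})$ with two-sided error and $\tilde\Theta(\log N)$ with one-sided error. The lower bounds hold for infinitely many $N$, whenever $n\ge(\log N)/c$ and $N^{-c}\le\varepsilon\le c$, for a constant $c>0$.

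## 1 Introduction

A Boolean function is *unate* if negating some of its variables makes it monotone. The problem of testing unateness goes back to Goldreich et al. [GGLRS00]. In the standard model, at small constant distance, it takes $\tilde\Theta(n)$ queries for one-sided non-adaptive testers [CS16, BCPRS20, CWX17a] and $\tilde\Theta(n^{2/3})$ queries for adaptive testers [CWX17a, CW19].

The standard model treats every sparse function as close to the constant 0. The *relative-error* model [CDH+25] instead measures distance as a fraction of $N=|f^{-1}(1)|$. Queries alone may never find a satisfying assignment, so the tester also receives uniform samples from $f^{-1}(1)$.

Chen, Palit, Peshawaria, Pires, Servedio and Zhang [CPP+25] gave two one-sided unateness testers in this model. One is non-adaptive and knows $N$, and the other is adaptive and does not. Both use $\tilde O(\log(N)/\varepsilon)$ samples and queries. They also showed that non-adaptive testers need $\tilde\Omega(\log N)$ oracle calls. Later, [CCC+25] showed that for each $c>0$ there is a constant $\varepsilon$ at which adaptive testers need $\tilde\Omega((\log N)^{1-c})$ calls.

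**This work: Counting samples separately.** These results add the two kinds of calls together. But a query only evaluates $f$, while a sample requires a uniformly random solution of $f(x)=1$, which may be far harder to obtain.

The testers of [CPP+25] rely on samples to estimate the orientation of the biased coordinates and to search the unbiased ones for conflicting edges. Their lower bounds do not explain this cost, because for their hard functions samples can be simulated by queries. This suggests the following question.

> How many random satisfying assignments does a unateness tester need, and how many can it replace by queries?

### 1.1 Our results

From now on "query" means membership query. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $\log(N)/\varepsilon$.

**Upper bounds.** We first give two non-adaptive trade-offs.

**Theorem 1 (Non-adaptive testers, known $N$).** *Let $\sqrt{\log N}/\varepsilon\le s\le\log(N)/\varepsilon$. There are non-adaptive $\varepsilon$-relative-error unateness testers that are given $N$, draw $O(s)$ samples, and make*

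* *(a) $\tilde O\big(\frac{\log^2N}{\varepsilon^2s}\big)$ queries, with one-sided error;*
* *(b) $\tilde O\big(\frac{\log N}{\varepsilon}+\frac{\log^2N}{\varepsilon^3s^{3/2}}\big)$ queries, with two-sided error.*

Our main algorithm shows that, with adaptivity, the smallest of these sample sizes costs essentially no extra queries.

**Theorem 2 (Adaptive tester, unknown $N$).** *There is a one-sided adaptive $\varepsilon$-relative-error unateness tester that is not given $N$. On every $f$ with $N\ge2$, it uses $O(\sqrt{\log N}/\varepsilon)$ samples and $\tilde O(\log(N)/\varepsilon)$ queries in expectation.*

**Lower bounds.** Both lower bounds apply to testers that are told the exact value of $N$.

**Theorem 3 (Sample lower bound).** *For every $\gamma\in(0,1)$ there are $c>0$ and infinitely many $N$ such that the following holds for all $n\ge(\log N)/c$ and $N^{-c}\le\varepsilon\le c$. Any two-sided adaptive $\varepsilon$-relative-error unateness tester that makes at most $N^{1-\gamma}$ queries needs at least $c\sqrt{\log N}/\varepsilon$ samples.*

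**Theorem 4 (Non-adaptive lower bounds).** *There are $c>0$ and infinitely many $N$ such that the following holds for all $n\ge(\log N)/c$, $N^{-c}\le\varepsilon\le c$ and $1\le s\le c\log(N)/\varepsilon$. A non-adaptive $\varepsilon$-relative-error unateness tester with $s$ samples needs*

* *(a) $\tilde\Omega\big(\frac{\log^2N}{\varepsilon^2s}\big)$ queries if it has one-sided error;*
* *(b) $\tilde\Omega\big(\frac{\log^2N}{\varepsilon^2s^{3/2}}\big)$ queries if it has two-sided error.*

### 1.2 Discussion

Fix a small constant $\varepsilon$, and consider testers that know $N$ and make $\tilde O(\log N)$ queries. In the range of the lower bounds, our theorems give three different answers.

| Tester | Optimal number of samples |
|---|---|
| Adaptive, one- or two-sided | $\Theta((\log N)^{1/2})$ |
| Non-adaptive, two-sided | $\tilde\Theta((\log N)^{2/3})$ |
| Non-adaptive, one-sided | $\tilde\Theta(\log N)$ |

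So adaptivity and two-sided error each save a polynomial factor that the total number of oracle calls does not reveal. The last row shows that the non-adaptive tester of [CPP+25] is nearly sample-optimal in its class.

The query budget in Theorem 3 is almost as large as possible when $n=O(\log N)$. With $O(nN)$ queries one can explore the connected component of one sample in $f^{-1}(1)$. The satisfying set of a unate function is connected, so it suffices to check that this component is unate and contains $O(1/\varepsilon)$ further samples.

Theorems 1(b) and 4(b) leave a gap in the dependence on $\varepsilon$. We also do not know how many rounds of adaptivity are needed to reach the bounds of Theorem 2.

## 2 Techniques

### 2.1 Upper bounds

From [CPP+25] we take the plan of truncating $f$ to a Hamming ball, orienting all but $O(\log N)$ coordinates, and testing the two groups of coordinates separately. Three ingredients reduce the number of samples.

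**A weighting of the edges.** We dualize the robust directed isoperimetric inequality of [KMS18, PRW22]. This gives weights on the bichromatic edges with Euclidean norm at most 1 at every vertex, and with equal weight on the two orientations of each coordinate. A second-moment argument then finds two conflicting edges from $O(\sqrt{\log N}/\varepsilon)$ samples.

The use of this inequality in a birthday argument for unateness is due to [CWX17b], and was developed in [CW19]. The dual form avoids the logarithmic factors and the second factor of $\varepsilon$ lost in those analyses.

**Ten anchor points.** The weights are additive over coordinates, so we can afford to lose each coordinate with small constant probability. Ten samples then orient the biased coordinates well enough, with no union bound.

**Reducing influence.** If the unoriented coordinates have small total influence, we can search for edges a block at a time, using a variant of the edge search of [CWX17b]. A non-adaptive two-sided tester can orient every coordinate of bias above about $1/\sqrt s$. This accounts for the factor $\sqrt s$ between the two parts of Theorem 1.

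An adaptive tester can instead orient and remove coordinates by binary search, as in [KS16, CW19]. The difficulty is to make one sample orient many coordinates. We show that, in expectation, one sample can orient a number of coordinates within a logarithmic factor of the remaining total influence.

### 2.2 Lower bounds

As in [BB16, CWX17a], address variables select a simple function of the data variables. We make the useful addresses so sparse that only samples reveal them. Each sample then gives access to one random subcube, and the tester must decide whether all the subcubes share a point. Random half-cubes give Theorem 3.

For Theorem 4(a) we adapt the random-orientation argument of [CWX17a, Section 5]. For Theorem 4(b) we add decoy coordinates, whose bias is too small to see in the samples but which defeat large blocks. The decoys follow the subcube decomposition of a biased product distribution [RS09], which [LNQR26] use with a random orientation for unate distributions.

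## 3 Preliminaries

### 3.1 Notation

Logarithms are base 2, and the powers of two are $1,2,4,\dots$. The letter $C$ denotes a sufficiently large absolute constant. We write $F=f^{-1}(1)$ and assume $N=|F|\ge2$ and $0<\varepsilon<1$.

**Strings.** We write $x\triangle y$ for the set of coordinates where $x$ and $y$ differ, and $\Delta(x,y)=|x\triangle y|$. The point $x^S$ is $x$ with the coordinates in $S$ flipped, and $x^{(i)}=x^{\{i\}}$. To *pad* a set of coordinates is to add dummy coordinates whose flipping has no effect.

**Edges.** If $f(x)=1$ and $f(x^{(i)})=0$, the edge $\{x,x^{(i)}\}$ is *bichromatic* of *type* $(i,x_i)$. Let $E_i^b$ be the set of edges of type $(i,b)$, and put
$$p_i^b=|E_i^b|/N,\qquad \lambda_i=\min(p_i^0,p_i^1),\qquad I(W)=\sum_{i\in W}(p_i^0+p_i^1).$$
A *violation* is a pair of edges of opposite types $(i,0)$ and $(i,1)$. The function $f$ is unate exactly when it has no violation. Equivalently, some *orientation* $d\in\{0,1\}^n$ has $E_i^{1-d_i}=\emptyset$ for all $i$.

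The points of $F$ whose $i$-th neighbor is in $F$ come in pairs. Hence, for uniform $x\sim F$,
$$\Pr[x_i=1]-\Pr[x_i=0]=p_i^1-p_i^0,\qquad \Pr[x_i=b,\ f(x^{(i)})=1]\le\tfrac12. \tag{1}$$

If $f(z^S)\ne f(z)$, binary search on a shortest path from $z$ to $z^S$ finds a bichromatic edge in some direction $i\in S$ with $\lceil\log|S|\rceil$ queries. When $f(z)=1$, this edge has type $(i,z_i)$.

### 3.2 Relative-error testing and unateness

We call $f$ *$\varepsilon$-far* if it differs from every unate function on at least $\varepsilon N$ points. A tester must accept unate functions and reject $\varepsilon$-far functions, each with probability at least $2/3$. It is *one-sided* if it always accepts unate functions. It is *non-adaptive* if it draws all its samples and then makes a single batch of queries, which may depend on the samples.

**Fact 5 ([CPP+25]).** *If $f$ is unate, any two points of $F$ are at distance at most $2\log N$.*

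Indeed, $F$ contains the whole subcube between any of its points and the orientation $d$. The other result we need is the following.

**Theorem 6 ([KMS18, PRW22]; see [BKR20, Theorem 1.2]).** *There is a constant $c_0\in(0,1]$ with the following property. Suppose $g:\{0,1\}^n\to\{0,1\}$ differs from every monotone function on at least $D$ points. Assign each edge on which $g$ decreases to one of its endpoints, and let $a(z)$ be the number of edges assigned to $z$. Then $\sum_z\sqrt{a(z)}\ge c_0D$.*

Throughout, $\eta=c_0\varepsilon/64$.

### 3.3 Setup for algorithms and analysis

A *weighting* of $f$ gives each bichromatic edge a weight $w_e\ge0$ such that
$$\sum_{e\ni z}w_e^2\le1\qquad\text{for every }z\in\{0,1\}^n.$$
It is *balanced* if $w(E_i^0)=w(E_i^1)$ for all $i$. In that case we put $\mu_i=w(E_i^0)/N$ and $\mu(W)=\sum_{i\in W}\mu_i$. Note that $\mu_i\le\lambda_i$. For $x\in F$, let $w_x(i)$ be the weight of $\{x,x^{(i)}\}$, or 0 if that edge is not bichromatic.

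**Lemma 7.** *Let $f$ be $\varepsilon$-far and let $M\ge1$ be an integer. Suppose at most $\eta N$ points of $F$ are at distance more than $M$ from a point $a$. Then $f$ has a balanced weighting with $\mu([n])\ge6\eta$, in which $w_x=0$ whenever $\Delta(x,a)>2M$.*

*Proof.* Choose $r_0\in\{M+1,\dots,2M\}$ so that at most $\eta N/M$ points of $F$ are at distance exactly $r_0$ from $a$. Let $h$ agree with $f$ at distance less than $r_0$ from $a$, and be 0 elsewhere. Then $h$ differs from every unate function on at least $D=\varepsilon N/2$ points.

First fix an orientation $d$, and let $G_d=\bigcup_iE_i^{1-d_i}(h)$. Let $P_b$ be the set of nonnegative vectors on $G_d$ that obey the norm constraint at all $z$ with $h(z)=b$. By the minimax theorem,
$$\begin{aligned}\max_{u\in P_1,v\in P_0}\sum_e\min(u_e,v_e)&=\min_{\theta\in[0,1]^{G_d}}\ \max_{u,v}\sum_e\big(\theta_eu_e+(1-\theta_e)v_e\big)\\&=\min_\theta\Big[\sum_{h(z)=1}\Big(\sum_{e\ni z}\theta_e^2\Big)^{1/2}+\sum_{h(z)=0}\Big(\sum_{e\ni z}(1-\theta_e)^2\Big)^{1/2}\Big].\end{aligned}$$
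Assign $e$ to its 1-endpoint if $\theta_e\ge1/2$, and to its 0-endpoint otherwise. Theorem 6 shows that the last expression is at least $c_0D/2$. Since $\min(u,v)$ is a weighting, $h$ has a weighting with $w(G_d)\ge c_0D/2$.

Now apply the minimax theorem over all weightings of $h$:
$$\max_w\sum_i\min_bw(E_i^b(h))=\min_{\xi\in[0,1]^n}\max_w\sum_i\Big(\xi_i\,w(E_i^0(h))+(1-\xi_i)\,w(E_i^1(h))\Big).$$
Rounding $\xi$ gives a $d$ for which every edge of $G_d$ has coefficient at least $1/2$. So the value is at least $c_0D/4=8\eta N$.

A bichromatic edge of $h$ has the same type in $f$, unless it joins a point of $F$ at distance $r_0$ to one of that point's $r_0$ neighbors closer to $a$. By Cauchy–Schwarz, such edges have total weight at most $(\eta N/M)\sqrt{2M}\le2\eta N$. Delete them, and then scale down the heavier type in each direction. ∎

The next lemma turns weights into collisions.

**Lemma 8.** *Let $R$ be a set of coordinates. Suppose a procedure, given $x\in F$, performs independent trials, each reporting at most one type in $R\times\{0,1\}$. Suppose the expected number of reports of each type $\tau$ is at least $u_x(\tau)\ge0$, where $\|u_x\|_2\le1$ and*
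$$\sum_{i\in R}\min_b\ \mathbb E_{x\sim F}\,u_x(i,b)\ge\kappa>0.$$
*If the procedure is run on $2s$ samples with $s\ge800\sqrt{|R|}/\kappa$, it reports two opposite types with probability at least $0.99$.*

*Proof.* Scale down the entries of $u$ so that $\mathbb E u_x(i,0)=\mathbb E u_x(i,1)=:\nu_i$, where $\sum_i\nu_i\ge\kappa$. Then $s\|\nu\|_2\ge800$.

Let $X_\tau$ count the reports of $\tau$ in one run. Put $v(\tau)=u_x(\tau)X_\tau/\mathbb E[X_\tau\mid x]$, read as 0 if $u_x(\tau)=0$. Given $x$, distinct counts are non-positively correlated, and each has variance at most its mean. Hence
$$\mathbb E[v\mid x]=u_x,\qquad \mathbb E[v(\tau)v(\tau')\mid x]\le u_x(\tau)u_x(\tau')+\mathbf 1[\tau=\tau']\,u_x(\tau). \tag{2}$$

For runs $j\le s<j'$, let $Z_{jj'}=\sum_iv_j(i,0)v_{j'}(i,1)$. Let $Z$ be the sum of these $s^2$ terms, so $\mathbb EZ=s^2\|\nu\|_2^2$. Write $\alpha=u_{x_j}(\cdot,0)$ and $\beta=u_{x_{j'}}(\cdot,1)$. By (2),
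$$\mathbb E Z_{jj'}^2\le\mathbb E\Big[\langle\alpha,\beta\rangle^2+\sum_i(\alpha_i^2\beta_i+\alpha_i\beta_i^2+\alpha_i\beta_i)\Big]\le4\,\mathbb E\langle\alpha,\beta\rangle=4\|\nu\|_2^2.$$
For two terms that share only the run $j$,
$$\mathbb E[Z_{jj'}Z_{jj''}]=\mathbb E\langle v_j(\cdot,0),\nu\rangle^2\le\mathbb E\langle\alpha,\nu\rangle^2+\sum_i\nu_i^3\le2\|\nu\|_2^3,$$
because $\langle\alpha,\nu\rangle\le\|\nu\|_2$. Terms that share only $j'$ are symmetric, and terms that share no run are independent. Chebyshev's inequality gives
$$\Pr[Z=0]\le\frac4{(s\|\nu\|_2)^2}+\frac4{s\|\nu\|_2}\le0.01.$$
If $Z>0$, two opposite types were reported. ∎

## 4 Useful subroutines

### 4.1 Subroutine Anchor

> **Anchor.** Draw $a\sim F$ and then $\lceil10/\eta\rceil$ more samples. Let $M$ be their largest distance from $a$, or 1 if that distance is 0. Call the first ten of them *anchors*, and let $U$ be the union of $y\triangle a$ over the anchors $y$.

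Each tester then chooses a power of two $K\ge10M$, so that $|U|\le K$. We put $L=\log K+1$.

Let $V$ be the set of $i\notin U$ such that $f(y^{(i)})=0$ for some anchor $y$. For $i\in V$, that anchor supplies an edge of type $(i,a_i)$. Membership in $V$ can be checked with ten queries.

We call the outcome of Anchor *good* if $f$ has a balanced weighting such that
$$\mu(U)+\mu(V)\ge5\eta,\qquad w_x=0\ \text{ whenever }\Delta(x,a)>2M.$$

**Lemma 9.** *If $f$ is $\varepsilon$-far, the outcome is good with probability at least $0.99$.*

*Proof.* Fix $a$. Let $M_0$ be the least positive integer that satisfies the hypothesis of Lemma 7, and fix the resulting weighting. By minimality, $\Pr[M<M_0]\le(1-\eta)^{10/\eta}\le e^{-10}$.

By (1), each coordinate lies outside $U\cup V$ with probability at most $2^{-10}$. By Markov's inequality, such coordinates carry more than a sixth of $\mu([n])$ with probability at most $6/1024$. ∎

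### 4.2 Testing oriented and heavy coordinates

The next two routines adapt BiasedTest and UnbiasedTest of [CPP+25] so that they reuse samples. The second goes back to [CS16, BCPRS20].

> **OrientedTest$(D,d)$**, for $D\subseteq U$ and $d\in\{0,1\}^D$. Repeat $\lceil20\sqrt K/\eta\rceil$ times:
> 1. Draw $x\sim F$ and let $S_x=\{i\in D:x_i\ne d_i\}\cup((x\triangle a)\setminus U)$. Skip $x$ if $\Delta(x,a)>K$ or $S_x=\emptyset$.
> 2. Draw $\sqrt K$ (rounded up) independent uniform elements $i$ of $S_x$. For each, query $x^{(i)}$ and the ten points that decide whether $i\in V$.
> 3. Reject if some drawn $i\in D\cup V$ has $f(x^{(i)})=0$.

**Lemma 10.** *OrientedTest uses $O(\sqrt K/\eta)$ samples and $O(K/\eta)$ queries. It never rejects a unate $f$ that has $E_i^{d_i}\neq\emptyset$ for all $i\in D$. If the outcome of Anchor is good and its weighting has $\mu(D)+\mu(V)\ge\eta$, it rejects with probability at least $0.99$.*

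*Proof.* The costs are immediate. Under the condition on $D$, every rejection implies a violation.

For the last claim, let $k(x)$ count the $i\in S_x\cap(D\cup V)$ with $f(x^{(i)})=0$, and set $k(x)=0$ for skipped $x$. The edges so counted have total weight $(\mu(D)+\mu(V))N$. By Cauchy–Schwarz, $\mathbb E\sqrt{k(x)}\ge\eta$.

If $x$ is not skipped then $k(x)\le|S_x|\le2K$. So an iteration rejects with probability at least
$$\mathbb E\big[1-e^{-k(x)/(2\sqrt K)}\big]\ge\frac{\mathbb E\sqrt{k(x)}}{4\sqrt K}\ge\frac{\eta}{4\sqrt K}.$$
All iterations fail with probability at most $e^{-5}$. ∎

For $\sigma\ge1$, let $H=\{i\in U:\lambda_i\ge\eta/\sigma\}$ be the set of *heavy* coordinates.

> **HeavyTest$(\sigma)$.** Draw $\lceil12\sigma/\eta\rceil$ samples. If $U\neq\emptyset$, then for each power of two $t\le2\sigma$, draw $\lceil10K/t\rceil$ independent uniform coordinates $i\in U$, and query $x^{(i)}$ for each of the first $\lceil6t/\eta\rceil$ samples $x$. Reject if a violation is found.

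**Lemma 11.** *HeavyTest uses $O(\sigma/\eta)$ samples and $O((K\log(2\sigma)+\sigma)/\eta)$ queries. If $\sum_{i\in H}\lambda_i\ge\eta$, it rejects with probability at least $0.98$.*

*Proof.* The costs are immediate. For $i\in H$, let $t_i\le2\sigma$ be the least power of two that is at least $\eta/\lambda_i$. Then $1/t_i\ge\min(1,\lambda_i/(2\eta))$, so $\sum_{i\in H}1/t_i\ge1/2$.

Except with probability $e^{-5}$, some $i\in H$ is therefore drawn at level $t_i$. Both of its types are then found, except with probability $2e^{-6}$. ∎

### 4.3 Subroutine CollisionTest

Let $r=\lceil C\log(K/\eta)\rceil$. The following is a variant of AE-Search [CWX17b], without its final confirming query.

> **EdgeSearch$(x,B)$.** Draw independent uniform subsets $S_1,\dots,S_r$ of $B$ and query each $x^{S_j}$. Say that $i\in B$ *matches* if, for every $j$, $f(x^{S_j})=0$ exactly when $i\in S_j$. If exactly one $i$ matches and it is not a dummy, report $(i,x_i)$.

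CollisionTest has two versions. Only the second uses the parameter $J$, which is meant to be an upper bound on $I(W)$. Since $I(W)\le K$, we may assume $J\le K$.

> **CollisionTest$(W,k,J)$**, for $W\subseteq U$ and a power of two $k\le K$.
> 1. Pad $W$ to size $K$ and choose a uniform $k$-subset $R\subseteq W$. Put $\rho=k/K$ and $Q=2+\lceil CrL\rho J/\eta\rceil$.
> 2. Draw $s_k=2\lceil CK/(\eta\sqrt k)\rceil$ samples, and treat each sample $x$ as follows.
>    * *Plain version.* For each $i\in R$, query $x^{(i)}$, and report $(i,x_i)$ if the answer is 0.
>    * *Block version.* For each power of two $t\le k$, run EdgeSearch$(x,B)$ on $Q$ independent uniform $t$-subsets $B\subseteq R$.
> 3. Reject if two opposite types are reported.

**Lemma 12.** *CollisionTest has the following guarantees.*

1. *The plain version makes $s_kk$ queries and never rejects a unate function.*
2. *The block version makes at most $s_kLQr$ queries and rejects a unate function with probability at most $0.01$.*
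3. *Suppose some balanced weighting has $\mu(W)\ge\eta$, and either $k=K$ or $\mu_i\le\rho\eta/400$ for all $i\in W$. Then the plain version rejects with probability at least $0.97$. So does the block version, provided $I(W)\le J$.*

*Proof.* Item 1 and the query bound in Item 2 are immediate.

Suppose $E_i^{x_i}=\emptyset$. Then no $S\subseteq B\setminus\{i\}$ has both $f(x^S)=1$ and $f(x^{S\cup\{i\}})=0$, so $i$ matches with probability at most $2^{-r}$. A unate function is rejected only if such a coordinate matches in some call. There are $\mathrm{poly}(CK/\eta)$ calls, so a union bound gives Item 2 for large $C$.

For Item 3, discard the weights in directions outside $W$ and scale so that $\mu(W)=\eta$. Then $\mathbb E\mu(R)=\rho\eta$. The variance of $\mu(R)$ is 0 if $k=K$, and otherwise is at most $\rho\sum_i\mu_i^2\le(\rho\eta)^2/400$. Thus
$$\Pr[\mu(R)\ge\rho\eta/2]\ge0.99. \tag{3}$$
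For the plain version, apply Lemma 8 with one trial per coordinate, $u_x(i,x_i)=w_x(i)$ and $u_x(i,1-x_i)=0$.

Now consider the block version. For a bichromatic edge $e=\{x,x^{(i)}\}$ with $x\in F$ and $i\in W$, let $t_e$ be the least power of two with $Qt_e/k\ge w_e$. Since $Q\ge2$, we have $t_e\le\max(1,k/2)\le K/2$.

When $i\in R$, let $\pi_e(R)$ be the probability that EdgeSearch$(x,B)$ reports $(i,x_i)$, for a uniform $t_e$-subset $B\subseteq R$ containing $i$. The expected number of reports of this type at $x$ is at least
$$u_x(i,x_i):=w_e\,\pi_e(R).$$
Set the other entries of $u_x$ to 0. Then Lemma 8 applies with $\kappa=\mu(R)-\Lambda$, if this is positive, where
$$\Lambda=\frac1N\sum_{e\text{ with direction in }R}w_e\,(1-\pi_e(R)).$$

To bound $\Lambda$, let $S$ be a uniform subset of a uniform $(t-1)$-subset of $W$, and put $\phi_t(z)=\Pr[f(z^S)\ne f(z)]$. We have $\phi_1=0$. Flipping the coordinates of $S$ one at a time gives
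$$\sum_z\phi_t(z)\le\sum_{i\in W}\Pr[i\in S]\cdot2N(p_i^0+p_i^1)\le NtJ/K. \tag{4}$$

Write $z=x^{(i)}$. EdgeSearch reports $(i,x_i)$ if the following two conditions hold.

* For all $j$, $f(x^{S_j\setminus\{i\}})=1$ and $f(z^{S_j\setminus\{i\}})=0$.
* No other coordinate belongs to exactly the same sets $S_j$ as $i$.

Averaged over $R\ni i$, the set $B\setminus\{i\}$ is a uniform $(t_e-1)$-subset of $W$ conditioned on avoiding $i$. That event has probability at least $1/2$. Therefore
$$\mathbb E[1-\pi_e(R)\mid i\in R]\le K2^{-r}+2r\big(\phi_{t_e}(x)+\phi_{t_e}(z)\big).$$

If $t_e=t\ge2$, then $w_e>Qt/(2k)$. By the norm constraint, the edges with $t_e=t$ at any one vertex have total weight at most $2k/(Qt)$. Using (4) and $\sum_ew_e=2\eta N$, we get
$$\mathbb E\Lambda\le\rho\Big(2\eta K2^{-r}+2r\sum_{t}\frac{2k}{Qt}\cdot\frac{tJ}K\Big)\le\rho\Big(2\eta K2^{-r}+\frac{4rL\rho J}Q\Big)\le\frac{\rho\eta}{400}.$$
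So $\Lambda\le\rho\eta/4$ with probability at least $0.99$. Combine this with (3), and apply Lemma 8 with $\kappa=\rho\eta/4$. ∎

**Remark 13.** An adaptive tester can confirm each report $(i,x_i)$ by querying $x^{(i)}$, and discard the report if the answer is 1. The block version is then one-sided. Item 3 still holds, since its proof counts only reports that come from bichromatic edges at $x$.

## 5 Non-adaptive testing when $N$ is known

### 5.1 High-level overview

Both testers divide the weight of Lemma 9 among three kinds of coordinates: oriented ones, heavy ones, and the rest. Each kind has its own subroutine. Only the two-sided tester orients coordinates of $U$.

Let $K$ be the least power of two that is at least $20\log N$. Let $k$ be the largest power of two that is at most $(\log(N)/(\varepsilon s))^2$, so that $1\le k\le K$. Put
$$\sigma=400K/\sqrt k,\qquad\theta=C\sqrt{\log(K)/s},\qquad J=2\theta K+3\eta\sqrt k.$$

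> **Phase 0.** Run Anchor, and reject if $M>2\log N$.
>
> **Phase 1.** The one-sided tester sets $D=\emptyset$. The two-sided tester draws $\lceil s\rceil$ samples and, for each $i\in U$, computes the empirical value $\hat b_i$ of $b_i=\Pr[x_i=1]-\Pr[x_i=0]$. It sets $D=\{i\in U:|\hat b_i|>\theta\}$, with $d_i=1$ exactly when $\hat b_i>0$. Both testers set $W=U\setminus D$.
>
> **Phase 2.** Run OrientedTest$(D,d)$, HeavyTest$(\sigma)$ and CollisionTest$(W,k,J)$. The one-sided tester uses the plain version, and the two-sided tester uses the block version. Accept if none of them rejects.

### 5.2 Proof of Theorem 1

**Sample and query complexity.** We have $K/(\eta\sqrt k)=\Theta(s)$, so every step uses $O(s)$ samples. OrientedTest and HeavyTest make $\tilde O(\log(N)/\varepsilon)$ queries.

The plain CollisionTest makes $O(sk)=O(\log^2N/(\varepsilon^2s))$ queries. Since $s\le\log(N)/\varepsilon$, this gives the bound in (a).

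We have $\eta\sqrt k=O(\log(N)/s)$, so $J=\tilde O(\log(N)/\sqrt s)$. The block version therefore makes
$$\tilde O\Big(s+s\cdot\frac kK\cdot\frac J\eta\Big)=\tilde O\Big(s+\frac{\log^2N}{\varepsilon^3s^{3/2}}\Big)$$
queries, which gives the bound in (b).

**Non-adaptivity.** The number of samples is fixed in advance. Every query is determined by the samples and the tester's coins.

**Completeness.** Let $f$ be unate. By Fact 5 and Lemmas 10–12, the one-sided tester never rejects.

For the two-sided tester, Hoeffding's inequality shows that $|\hat b_i-b_i|\le\theta$ for all $i\in U$ with probability at least $0.99$. In that case (1) gives $E_i^{d_i}\ne\emptyset$ for all $i\in D$. Only CollisionTest can then reject, and it does so with probability at most $0.01$.

**Soundness.** Let $f$ be $\varepsilon$-far. Assume that the outcome of Anchor is good and, for the two-sided tester, that all estimates are within $\theta$. This has probability at least $0.98$.

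If $\mu(D)+\mu(V)\ge\eta$, then Lemma 10 applies. If $\sum_{i\in H}\lambda_i\ge\eta$, then Lemma 11 applies.

Otherwise $\mu(W\setminus H)\ge3\eta$, and every $i\in W\setminus H$ has $\mu_i\le\eta/\sigma\le\rho\eta/400$. For the two-sided tester, (1) also gives
$$I(W)=\sum_{i\in W}(|b_i|+2\lambda_i)\le2\theta K+2\eta+2K\eta/\sigma\le J.$$
So Lemma 12 applies to the weighting restricted to the directions in $W\setminus H$. Overall, the tester rejects with probability at least $0.95$. ∎

## 6 Adaptive testing when $N$ is unknown

### 6.1 High-level overview

> **Phase 0.** Run Anchor, and let $y$ be a sample farthest from $a$. Let $K$ be the least power of two that is at least $10M$.
>
> **Phase 1.** Run CheckRadius$(a,y)$.
>
> **Phase 2.** Run ReduceInfluence for $s_0=\lceil\sqrt K/\eta\rceil$ rounds. It returns a partition $U=D\cup W$ and a vector $d\in\{0,1\}^D$.
>
> **Phase 3.** Run OrientedTest$(D,d)$. Run the block version of CollisionTest$(W,K,100LK/s_0)$, confirming reports as in Remark 13. Accept if nothing has rejected.

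Phase 1 makes it unlikely that the tester continues with $M\gg\log N$. It plays the role of CheckSamples and Preprocessing in [CPP+25], but needs no orientation and no further samples.

**Lemma 14.** *CheckRadius uses no samples and $\tilde O(\log N)$ queries in expectation. It rejects only on finding a violation. If $M\ge4\log N+4$, it rejects with probability at least $1-e^{-M/2}$.*

Phase 2 is the main step.

**Lemma 15.** *ReduceInfluence uses $s_0$ samples and $O(Ls_0+L^2K)$ queries in expectation. It finds an edge of type $(i,d_i)$ for each $i\in D$, and its output satisfies $\mathbb E\,I(W)\le LK/s_0$.*

### 6.2 Proof of Theorem 2 assuming Lemmas 14 and 15

**Sample and query complexity.** Phase 0 uses $O(1/\varepsilon)$ samples. Given $M$, Phases 2 and 3 use $O(\sqrt M/\varepsilon)$ samples. CollisionTest makes $O(s_0LQr)=O(s_0Lr+L^3r^2K/\eta)$ queries. So Phases 2 and 3 make $(M/\varepsilon)\,\mathrm{polylog}(M/\eta)$ queries in expectation.

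If $M\ge4\log N+4$, these phases are reached with probability at most $e^{-M/2}$. The stated bounds on the expectations follow.

**Completeness.** Every rejection comes with a violation, so a unate function is always accepted.

**Soundness.** Let $f$ be $\varepsilon$-far. The outcome of Anchor fails to be good with probability at most $0.01$. By Lemma 15 and Markov's inequality, Phase 2 returns a set with $I(W)>100LK/s_0$ with probability at most $0.01$.

Otherwise, either $\mu(D)+\mu(V)\ge\eta$ and Lemma 10 applies, or $\mu(W)\ge\eta$ and Lemma 12 applies with $k=K$. The tester rejects with probability at least $0.95$. ∎

If $N$ is known, the tester can stop and accept once either cost exceeds 20 times its bound. Both bounds then hold in the worst case.

### 6.3 Phase 1: Proof of Lemma 14

> **CheckRadius$(a,y)$.** For each power of two $t\le\Delta(a,y)$, in increasing order:
> 1. Fix $B\subseteq a\triangle y$ of size $t$, and set $T_a=T_y=\emptyset$.
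> 2. For each $z\in\{a,y\}$, repeat the following $10t$ times. Draw a uniform subset $S$ of $B\setminus T_z$. If $f(z^S)=0$, find an edge of type $(i,z_i)$ with $i\in S$ by binary search, and add $i$ to $T_z$.
> 3. Reject if $T_a\cap T_y\ne\emptyset$.

A coordinate in $T_a\cap T_y$ gives a violation, because $a$ and $y$ differ on $B$.

Suppose $t\ge2\log N+2$. While $|T_z|\le t/2$, the point $z^S$ is uniform in a set of size at least $2N$. So each attempt enlarges $T_z$ with probability at least $1/2$. By Hoeffding's inequality, both sets grow beyond $t/2$ except with probability $2e^{-4t}\le e^{-t}$, and then they intersect.

Level $t$ costs $O(t\log(2t))$ queries, which gives the bound on the expected cost. If $M\ge4\log N+4$, the last level has $t>M/2\ge2\log N+2$, which gives the rejection probability. ∎

### 6.4 Phase 2: Proof of Lemma 15

> **ReduceInfluence.** Start with $W=U$ and $D=\emptyset$. In each round, pad $W$ to size $K$ and draw one sample $x$. Then, for each power of two $t\le K$:
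> 1. Partition $W$ uniformly at random into blocks $B_1,\dots,B_{K/t}$ of size $t$, and query $x^{B_1}$.
> 2. If $f(x^{B_1})=0$, query $z^{B_j}$ for both $z\in\{x,x^{B_1}\}$ and all $j$. Call $(z,j)$ a *hit* if $f(z^{B_j})\ne f(z)$.
> 3. For each hit, find a bichromatic edge with direction in $B_j$ by binary search.
>
> At the end of the round, move the directions of all edges found from $W$ to $D$. For each such direction $i$, choose $d_i$ so that an edge of type $(i,d_i)$ was found.

Fix $W$ at the start of a round. For block size $t$, let $\nu_t=\Pr[f(x^{B_1})=0]$. Then $\nu_1=I(W)/K$, and $\sum_z\Pr[f(z^{B_1})\ne f(z)]=2N\nu_t$. For $t<K$, define
$$g_t=\frac1N\sum_{z\in\{0,1\}^n}\Pr\big[f(z^{B_1})\ne f(z)\text{ and }f(z^{B_2})\ne f(z)\big].$$
Any three bits satisfy
$$\mathbf 1[\alpha\ne\beta]+\mathbf 1[\beta\ne\gamma]=\mathbf 1[\alpha\ne\gamma]+2\cdot\mathbf 1[\alpha\ne\beta\text{ and }\beta\ne\gamma].$$
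Apply this to $f(z^{B_1})$, $f(z)$ and $f(z^{B_2})$, and sum over $z$. Since $B_1\cup B_2$ is a uniform $2t$-subset of $W$, we obtain
$$g_t=2\nu_t-\nu_{2t}. \tag{5}$$
In particular $\nu_t\le t\nu_1$. Extend (5) to $t=K$ by setting $\nu_{2K}=0$ and $g_K=2\nu_K$.

Let $H_t$ be the number of hits at level $t$. The index $j=1$ contributes $2\nu_t\ge g_t$ to $\mathbb EH_t$. Each $j\ge2$ contributes exactly $g_t$. This is because every $z$ with $f(z^{B_1})\ne f(z)$ equals $x$ or $x^{B_1}$ for exactly one $x\in F$. Hence the sum telescopes:
$$\sum_t\mathbb EH_t\ge\sum_t\frac Kt(2\nu_t-\nu_{2t})=2K\nu_1=2I(W).$$

Let $Y$ be the number of coordinates moved to $D$ in this round. The blocks at one level are disjoint, and each has at most two hits. So $H_t\le2Y$ for each of the $L$ levels, and
$$\mathbb EY\ge I(W)/L.$$
At most $K$ coordinates are moved in total. If $W_j$ is the set at the start of round $j$, it follows that $\sum_j\mathbb E\,I(W_j)\le LK$. Since $I(W_j)$ never increases, the final set has expected influence at most $LK/s_0$.

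In one round, Steps 1 and 2 make at most $L+\sum_t2\nu_tK/t\le L+2L\,I(W)$ queries in expectation. Step 3 makes at most $L\sum_tH_t\le2L^2Y$ queries. Summing over the rounds gives $O(Ls_0+L^2K)$. ∎

## 7 Lower bounds

### 7.1 A useful class of functions: Hidden subcubes

Fix $\gamma\in(0,1)$; for Theorem 4 take $\gamma=1/2$. In this section $k\ge3$ is an integer constant with
$$k-\log(8ek^2)>(1-\gamma)(k+4)+4. \tag{6}$$
Let $m$ be large, and put $n'=2^{k-3}m$. We assume $2^{-m/4}\le\varepsilon\le1/10$, and that the tester uses $s\le m/\varepsilon$ samples and $q\le N^{1-\gamma}$ queries. We will have $\log N=\Theta(m)$, so this covers the ranges in Theorems 3 and 4. (In Theorem 4 we may assume $q\le m^2/\varepsilon^2\le\sqrt N$.)

An input is a pair $(y,z)$, with an *address* $y\subseteq[n']$ and *data* $z\in\{0,1\}^m$. If $n>n'+m$, all our functions are 0 unless the remaining coordinates are 0.

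**Cells.** A random $km$-subset of $[n']$ meets a fixed one in at least $m$ elements with probability at most $\binom{km}m(km/n')^m\le(8ek^2/2^k)^m$. So we can greedily choose a family $\mathcal A$ of $km$-subsets, with pairwise intersections smaller than $m$, such that
$$|\mathcal A|\ge\big(2^k/(8ek^2)\big)^m.$$
The *cell* of $A\in\mathcal A$ is $\{y\subseteq A:|y|\ge m\}$. The cells are disjoint and have a common size $v\in[2^{km-1},2^{km}]$. The *core* is $\{y:|y|<m\}$. Its size $v_0$ is at most $(en'/m)^m\le v$.

**The function $f_\nu$.** Let $\nu$ be a distribution over subcubes $T\subseteq\{0,1\}^m$, and put $P=2^{3m}$. Round each probability down to a multiple of $1/P$, and give the leftover mass to the full cube. The resulting distribution $\nu'$ is within $(3/8)^m$ of $\nu$ in total variation.

Form a list in which each $T$ appears $\nu'(T)P2^m/|T|$ times. It has at most $2^{4m}$ entries. Assign the entries to distinct cells uniformly at random, and call these cells *live*. Set $f_\nu(y,z)=1$ exactly when either $y$ is in the core, or $y$ is in a live cell and $z$ is in that cell's subcube. For every $\nu$,
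$$N=2^m(v_0+Pv)=\Theta(2^{(k+4)m}).$$

**Lemma 16.** *If all subcubes in the support of $\nu$ share a point, then $f_\nu$ is unate. If $\Pr_{T\sim\nu}[d\notin T]\ge4\varepsilon$ for every $d\in\{0,1\}^m$, then $f_\nu$ is $\varepsilon$-far.*

*Proof.* The function is non-increasing in the address. A common point of the subcubes orients the data coordinates.

For the second claim, let $g$ be unate with data orientation $d$. A subcube $T\not\ni d$ fixes some $z_i$ to $1-d_i$. A cell carrying $T$ thus gives $v|T|$ disjoint edges of type $(i,1-d_i)$, and $g$ differs from $f_\nu$ on each of them. The total is at least $(4\varepsilon-(3/8)^m)Pv2^m\ge\varepsilon N$. ∎

In the *subcube model*, hidden subcubes $T_1,\dots,T_s$ are drawn independently from $\nu$. An algorithm receives a uniform point $z_t$ of each $T_t$, and may ask queries of the form "is $z\in T_t$?"

We simulate a tester in this model, assuming without loss of generality that it draws its samples first. Choose distinct random cells $A_1,\dots,A_s$ and a uniform address $y_t$ in each. Give the tester the samples $(y_t,z_t)$. Answer its queries with 1 in the core, by a query to $T_t$ in cell $A_t$, and with 0 elsewhere. The simulation does not depend on $\nu$, and it preserves non-adaptivity.

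**Lemma 17.** *Uniformly in $\nu$, the acceptance probability of the simulation is within $o(1)$ of that of the tester on the random function $f_\nu$.*

*Proof.* A true sample is in the core with probability at most $1/P$. Otherwise it selects a list entry whose subcube has law $\nu'$, and then a uniform address and a uniform data point. No entry has probability above $1/P$. So the two experiments can be coupled to have the same samples, in distinct cells with the same subcubes, except with probability $O(s^2/P+s(3/8)^m)=o(1)$.

The runs then agree unless the tester queries an unsampled live cell. Given the simulated run, those cells are uniform among the unsampled cells. So this has probability at most $q2^{4m}/(|\mathcal A|-s)$, which is $o(1)$ by (6). ∎

### 7.2 The sample lower bound: Proof of Theorem 3

Let $\nu_{\rm no}$ be the full cube with probability $1-8\varepsilon$, and otherwise the half-cube $\{z:z_i=b\}$ for uniform $i$ and $b$. For $d\in\{0,1\}^m$, define $\nu_d$ in the same way but with $b=d_i$. By Lemma 16, $f_{\nu_d}$ is unate and $f_{\nu_{\rm no}}$ is $\varepsilon$-far.

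Choose $d$ uniformly. The sequences $T_1,\dots,T_s$ in the two cases can be coupled to agree unless two half-cubes use the same coordinate. This has probability at most $32\varepsilon^2s^2/m$.

If $s\le\sqrt m/(20\varepsilon)$, Lemma 17 shows that the two acceptance probabilities differ by at most $0.08+o(1)$. A tester needs a difference of at least $1/3$. ∎

### 7.3 One-sided non-adaptive testers: Proof of Theorem 4(a)

Let $s\le m/(32\varepsilon)$ and $\ell=\lceil C\log(q+2)\rceil$. Suppose that $\varepsilon^2sq\ell\le m^2/6400$. We show that the simulation accepts $\nu_{\rm no}$ with probability at least $0.98$. By Lemmas 16 and 17, this is impossible for a tester.

Fix the coins of the simulation and the points $z_1,\dots,z_s$. Conditioned on these, each $t$ is independently *active* with probability $8\varepsilon$. If $t$ is active, $T_t$ is the half-cube through $z_t$ that fixes a uniform coordinate $i_t$. Otherwise $T_t$ is the full cube.

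Let $Z_t$ consist of $z_t$ and the points queried against $T_t$. Join two points of $Z_t$ if their distance is at most $\ell$. Let $X_t$ be the set of coordinates on which some joined pair differs. Each such coordinate changes along some edge of a spanning forest, so $\sum_t|X_t|\le q\ell$.

Call $t$ *exposed* if it is active and $i_t\in X_t$. Two exposed indices have the same coordinate with probability at most
$$\sum_t\frac{8\varepsilon|X_t|}m\cdot\frac{8\varepsilon s}m\le0.01.$$

Define a random $d\in\{0,1\}^m$ as follows. If $i=i_t$ for some exposed $t$, take the first such $t$ and set $d_i=(z_t)_i$. Choose the other bits uniformly. Write $u\preceq u'$ if $u'$ agrees with $d$ on $u\triangle u'$.

For fixed $u,u'$ at distance $h$, let $Y$ count the active $t$ with $i_t\in u\triangle u'$. Then
$$\Pr[u\preceq u']\le2^{-h}\,\mathbb E2^Y=2^{-h}(1+8\varepsilon h/m)^s\le(2/3)^h.$$
The sets $Z_t$ contain at most $q(q+1)$ ordered pairs of distinct points in total. So, except with probability $0.01$, no such pair at distance more than $\ell$ is comparable.

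Suppose neither bad event occurs. Then no $Z_t$ contains points $u\preceq u'$ with $u\in T_t$ and $u'\notin T_t$. Such a pair would be joined and would differ at $i_t$. Then $t$ would be exposed and $d_{i_t}=u_{i_t}\ne u'_{i_t}$, a contradiction.

Define $g$ to be 1 on the core. In cell $A_t$, let it be the indicator of the upward closure of $Z_t\cap T_t$ under $\preceq$. Let it be 0 elsewhere. Then $g$ is unate, agrees with all samples and answers, and has at most $2^m(v_0+sv)\le N$ ones.

At least $P$ cells are untouched by the run. Add points $(y,z)$ in those cells, in increasing order of $|y|+\Delta(z,d)$, until $g$ has exactly $N$ ones. This preserves unateness. The same run can occur on $g$, so a one-sided tester accepts it.

Hence $q\log(q+2)=\Omega(m^2/(\varepsilon^2s))$. ∎

### 7.4 Two-sided non-adaptive testers: Proof of Theorem 4(b)

**The distributions.** Write data bits as $\pm1$. Put
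$$\alpha=50\varepsilon/m,\qquad\beta=1/(4\sqrt{s\ln m}).$$
By the bound on $s$ in the theorem, we may assume $\alpha s\le1/500$. Then $ms\alpha^2\le0.01$.

Choose $d$ uniformly, and make each coordinate a *decoy* independently with probability $1/2$. Given these choices, a subcube $T\sim\nu$ treats the coordinates independently:

* A decoy $i$ is fixed with probability $\beta$, to the value $d_i$.
* Any other coordinate $i$ is fixed with probability $\alpha$. Its value is $d_i$ in the *yes case*, and a fresh uniform sign in the *no case*.

In the yes case every subcube contains $d$. In the no case, with probability $1-o(1)$ there are at least $m/3$ non-decoys. Each point is then missed with probability at least $1-(1-\alpha/2)^{m/3}\ge4\varepsilon$. By Lemmas 16 and 17, the simulation distinguishes the two cases with advantage $1/3-o(1)$.

Fix the coins of the simulation so that this advantage is preserved. Its queries are now determined by the $s\times m$ matrix of samples. Let $\zeta^i\in\{\pm1\}^s$ be column $i$ of this matrix, and let $Y_i=\{t:T_t\text{ fixes }i\}$. In each case the pairs $(\zeta^i,Y_i)$ are independent over $i$. The query "is $z_t^S\in T_t$?" is answered yes exactly when $t\notin Y_i$ for all $i\in S$.

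Let $G_\tau(\zeta)=\mathbb E_{\delta=\pm1}\prod_t(1+\tau\delta\zeta_t)$. With respect to the uniform measure, a column has density
$$L_{\rm yes}=(G_\beta+G_\alpha)/2\qquad\text{or}\qquad L_{\rm no}=(G_\beta+1)/2.$$
Put $\ell=(50/\beta)\ln(100(q+1))$, and call a query *large* if $|S|>\ell$.

**Claim 18.** *In each case, all large queries are answered no with probability at least $0.99-o(1)$.*

*Proof.* By Hoeffding's inequality, with probability $1-o(1)$ every column satisfies $|\sum_t\zeta_t|\le1/\beta$. For such a column $G_\beta\le e$. Also $G_\alpha\le2$, so both densities are at most 3.

The decoy case alone contributes to the joint density of $\zeta$ and the event $t\in Y_i$ the amount
$$\frac\beta2\prod_{t'\ne t}(1+\beta\zeta_t\zeta_{t'})\ge\frac\beta2e^{-1-\beta-\beta^2s}\ge\frac\beta{2e^2}.$$
Here we used $1+u\ge e^{u-u^2}$ for $|u|\le1/2$. So, given the samples, the events $t\in Y_i$ have probability at least $\beta/50$ and are independent over $i$. A union bound over the queries finishes the proof. ∎

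Let $X_i\subseteq[s]$ be the set of $t$ such that $i$ is flipped in some query to $T_t$ that is not large. Then $\sum_i|X_i|\le q\ell$. The samples and the sets $Y_i\cap X_i$ determine the answers to all such queries.

**Claim 19.** *The joint laws of the samples and $(Y_i\cap X_i)_{i\le m}$ in the two cases are within $12\alpha^2sq\ell+ms\alpha^2$ in total variation.*

*Proof.* Fix a column $\zeta$ and a set $X\subseteq[s]$. Decoys behave identically in the two cases. For a non-decoy, consider the joint density of $\zeta$ and the event $Y_i\cap X=H$. In the no case it is $p(H)=\alpha^{|H|}(1-\alpha)^{|X|-|H|}$. In the yes case it is $p(H)\Gamma_H$, where
$$\Gamma_H=\mathbb E_{\delta=\pm1}\prod_{t\in H}(1+\delta\zeta_t)\prod_{t\notin X}(1+\alpha\delta\zeta_t).$$
We have $|\Gamma_H-1|\le2\alpha s$ when $|H|=1$, and $|\Gamma_H-1|\le2^{|H|}$ when $|H|\ge2$. Hence
$$\sum_{H\ne\emptyset}p(H)|\Gamma_H-1|\le2\alpha^2s|X|+(2\alpha|X|)^2\le6\alpha^2s|X|.$$
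The identity $\sum_Hp(H)(\Gamma_H-1)=G_\alpha(\zeta)-1$ controls the term $H=\emptyset$. It gives
$$\sum_Hp(H)|\Gamma_H-1|\le12\alpha^2s|X|+|G_\alpha(\zeta)-1|.$$

The normalizations of nonzero nonnegative vectors $A$ and $B$ are within $\|A-B\|_1/\|B\|_1$ in total variation. A coordinate is a non-decoy with probability $1/2$, and $L_{\rm no}\ge1/2$. So the two conditional laws of $Y_i\cap X$ given $\zeta$ are within
$$12\alpha^2s|X|+\frac{|G_\alpha(\zeta)-1|}{2L_{\rm no}(\zeta)}. \tag{7}$$
This holds for every $\zeta$ and $X$, so it applies even though $X_i$ depends on the samples.

For uniform $\zeta$, orthogonality of characters gives
$$\mathbb E|G_\alpha-1|\le\Big(\sum_{h\ge2}\binom sh\alpha^{2h}\Big)^{1/2}\le s\alpha^2.$$
Thus the two laws of the sample matrix are within $ms\alpha^2/4$. Also, the second term of (7) has expectation at most $s\alpha^2/2$ in the no case. The sets $Y_i$ are independent given the samples, so summing (7) over $i$ proves the claim. ∎

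By Claims 18 and 19,
$$1/3-o(1)\le0.03+12\alpha^2sq\ell.$$
Substituting the values of $\alpha$ and $\ell$ gives
$$q\log(q+2)=\Omega\Big(\frac{m^2}{\varepsilon^2s^{3/2}\sqrt{\log m}}\Big).$$
Since $m=\Theta(\log N)$, this proves Theorem 4(b). ∎
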